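# Sampling Optimized Random Features: Square-Root Quantum Query Complexity in Both Accuracy and Number of Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimized random features let kernel methods reach accuracy $\epsilon$ with nearly the fewest possible features. The quantum sampler of Yamasaki, Subramanian, Sonoda and Koashi produces $M$ such features with $\widetilde O(MQ_{\max}/\epsilon)$ queries to the data, where the kernel parameter $Q_{\max}$ can be exponential in the input dimension. We show that $\widetilde O(\sqrt{M/\epsilon})$ queries suffice, for every $M$ and with polylogarithmic dependence on the sampling error $\Delta$. For one feature we obtain $O(\epsilon^{-1/2}\log(1/\Delta))$ queries and a corresponding improvement in total runtime. We also prove a lower bound of $\Omega((\sqrt M+\log(1/\Delta))/\sqrt\epsilon)$ queries. Thus the first bound is optimal up to logarithmic factors, and the second up to a constant. The main technique lets many quantum registers share each query to the data while their outputs remain independent.

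## 1 Introduction

Random features [1] replace a kernel by finitely many randomly chosen Fourier modes. Bach [2] identified a data-dependent distribution of modes that nearly minimizes how many are needed. Yamasaki, Subramanian, Sonoda and Koashi [3] gave a quantum algorithm for sampling from it. In this paper we determine how often a quantum computer must access the data to perform this task.

**Learning with random features:** A function on a $D$-dimensional domain is approximated by a linear combination of $M$ features $\varphi(v,x)=e^{-2\pi i v\cdot x}$. If the frequencies $v$ are drawn independently from the optimized distribution, then $M=\widetilde O(d)$ features give accuracy $O(\epsilon)$, where $d\le1/\epsilon$ is the degree of freedom [2]. The coefficients are then fitted classically.

**Problem:** Theorem 1 of Ref. [3] samples one feature, with error $\Delta$, in time
$$O(D\log G\log\log G+T_\rho+T_\tau)\times\widetilde O\big((Q_{\max}/\epsilon)\operatorname{polylog}(1/\Delta)\big).\tag{1}$$
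Here $G$ is the grid size and $T_\rho$ is the cost of a data query. The spectral weight of the kernel has maximum $Q_{\max}$ and costs $T_\tau$ to evaluate. The procedure is repeated for each of the $M$ features.

Isogai, Murao and Yamasaki [4] recently dequantized this sampler, with a runtime factor $\widetilde O((Q_{\max}/\epsilon)^{18}\Delta^{-6})$. To our knowledge, (1) has remained the best quantum bound. Both bounds are exponential in $D$ for a Gaussian kernel of fixed width, because $Q_{\max}$ is. We ask which of the three factors $M$, $Q_{\max}$ and $1/\epsilon$ are necessary.

**Our contributions:**

- (Theorem 1) **One feature can be sampled with $O(\epsilon^{-1/2}\log(1/\Delta))$ data queries.** Under the assumptions of Ref. [3], the factor $Q_{\max}/\epsilon$ in (1) improves to its square root. For the Gaussian and Laplacian kernels, $Q_{\max}$ disappears from the runtime.
- (Theorem 2) **$M$ independent features can be sampled with $\widetilde O(\sqrt{M/\epsilon})$ data queries in total**, using polynomially many gates. This is our main result. The whole feature set needed for learning costs $\widetilde O(\sqrt{d/\epsilon})$ queries, which up to logarithms is at most what (1) allows for a single feature.
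- (Theorem 3) **Both query bounds are optimal**, the first up to a constant and the second up to logarithmic factors. An algorithm that only draws examples needs $\Omega(M/\epsilon)$ of them.

**Comparison with previous works:** Shao's quantum ridge leverage score sampler [5, Proposition 12] has the dependence $\epsilon^{-1/2}$, but also a dimension factor, which here is $\sqrt{G^D/d}$. Apers and Gribling [6] approximate leverage scores of tall matrices at a cost polynomial in the inverse precision.

Square-root savings in the number of outputs are known for sampling from weights that an oracle evaluates directly [7], and for estimating many expectation values [8, 9]. Our weights depend on the data through the inverse of an exponentially large matrix, so these results do not apply directly.

Theorem 1 is a short reduction to optimal linear system solvers [10, 11]. It uses Frobenius-norm block encodings [12] and the known benefit of factorizing a positive definite system [13].

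For Theorem 2 we implement the $n$th power of a data average of arbitrary known contractions with $\widetilde O(\sqrt n)$ queries. Earlier quadratic fast-forwarding results concern reversible Markov chains [14] and products of positive contractions [15]. Our construction draws on Peaceman–Rachford splitting [16] and on the mean estimator of Kothari and O'Donnell [17]. We credit other borrowed techniques where they are used.

## 2 Setting of sampling optimized random features

### 2.1 Notation on quantum computation

A circuit *block-encodes* a matrix $X$ if $X$ is its block with all ancillas in $|0\rangle$. A contraction is an operator of norm at most $1$. The *weight* of a vector on a subspace is the squared norm of its projection. Sampling error is measured in total variation distance, and $0<\Delta\le1/2$.

The notation $\widetilde O$ hides polylogarithmic factors in $M,D,G,1/\epsilon,1/\Delta$, and in $Q_{\max}$ where it appears. As in Ref. [3], we describe known arithmetic and rotations as exact. Implementing them with inverse-polynomial error affects gate counts by polylogarithmic factors and does not affect query counts.

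### 2.2 Optimized random features

We use the discretized setting of Ref. [3]. The inputs lie in $\mathcal X=\{0,\dots,G-1\}^D$ and have empirical distribution $\rho$. The frequencies lie in $\mathcal V=\mathcal X/G$. The kernel is real and symmetric, with
$$k(x',x)=\sum_{v\in\mathcal V}\tau(v)\varphi(v,x')\overline{\varphi(v,x)},\qquad \tau(v)=Q(v)/G^D\ge0,\qquad Q_{\max}=\max_vQ(v).$$
We normalize $k(0,0)=1$, so that $\tau$ is a probability distribution. Dividing $k$ and $\epsilon$ by the same constant changes neither the target distribution nor $Q_{\max}/\epsilon$. We take $0<\epsilon\le1$.

Define
$$|a_v\rangle=\sum_x\sqrt{\rho(x)}\,\varphi(v,x)|x\rangle,\qquad A=\sum_v\sqrt{\tau(v)}\,|a_v\rangle\langle v|.$$
The leverage score, the degree of freedom and the optimized distribution are
$$\ell(v)=\langle a_v|(AA^\dagger+\epsilon)^{-1}|a_v\rangle,\qquad d=\sum_v\tau(v)\ell(v),\qquad p^*(v)=\frac{\tau(v)\ell(v)}d.$$
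Regard $\rho$ as a diagonal matrix. Then $AA^\dagger=\sqrt\rho\,k\sqrt\rho$ and $\rho(k\rho+\epsilon)^{-1}=\sqrt\rho\,(AA^\dagger+\epsilon)^{-1}\sqrt\rho$. Hence $p^*$ is exactly the distribution written $Q_\epsilon^*P^{(\tau)}$ in Ref. [3]. Since $\operatorname{Tr}AA^\dagger=1$,
$$1/2\le\ell(v)\le1/\epsilon,\qquad 1/2\le d\le1/\epsilon.\tag{2}$$

### 2.3 Access to data and kernel

The only black box is the data oracle of Ref. [3],
$$\mathcal O_\rho|0\rangle=|\rho\rangle:=\sum_x\sqrt{\rho(x)}|x\rangle.$$
A *query* is one use of $\mathcal O_\rho$ or its inverse, possibly controlled, and takes time $T_\rho$.

We also use a circuit $U_\tau$ preparing $|\tau\rangle=\sum_v\sqrt{\tau(v)}|v\rangle$, and the diagonal unitary $\Phi|x,v\rangle=\varphi(v,x)|x,v\rangle$. Neither depends on the data. Let $T_f$ bound their gate and qubit counts. The unitary $\Phi$ costs $\widetilde O(D)$ gates, and there are two ways to build $U_\tau$.

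1. Suppose, as in Ref. [3], that $Q$ can be evaluated in time $T_\tau$ and that $Q_{\max}$ is known. Amplitude amplification from the uniform superposition gives $T_f=\widetilde O(\sqrt{Q_{\max}}\,(D+T_\tau))$.
2. Any classical sampler for $\tau$ can be used instead. Our algorithms use only that $\mathcal X,\mathcal V$ are finite and $|\varphi|=1$. We may therefore replace $\mathcal V$ by the set of uniformly random seeds of the sampler, which leaves $AA^\dagger$ and the scores unchanged. By the resolvent identity and (2), an error $\delta$ in $\tau$ changes $p^*$ by $O(\delta/\epsilon^2)$.

For the Gaussian and Laplacian kernels, the coordinates of $v$ are independent discrete Gaussian or Cauchy variables reduced modulo $1$. The second construction then gives $T_f=\widetilde O(D)$. By comparison, the periodized Gaussian kernel $e^{-\gamma\|x-x'\|^2}$ has
$$Q_{\max}=\Big(\sum_{n\in\mathbb Z}e^{-\gamma n^2}\Big/\sum_{n\in\mathbb Z}e^{-\gamma G^2n^2}\Big)^D,$$
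which is exponential in $D$ for fixed $\gamma$ and $G\ge2$.

## 3 Sampling optimized random features

### 3.1 Main idea of the quantum algorithms

For one feature, we work with $A$ instead of $AA^\dagger$. The distribution $p^*$ is a marginal of the solution state of a linear system with condition number $O(\epsilon^{-1/2})$.

That system starts from a state containing a data point, so running it $M$ times needs at least $M$ queries. For many features we instead draw a pool of classical candidates $(v,u)$, with $v\sim\tau$ and a uniform threshold $u$. Each candidate gets a few quantum registers, which we call *probes*. A probe starts in a fixed state and evolves under a Hamiltonian $\mathbb E_{x\sim\rho}h(x)$. It returns a bit whose mean depends only on $\ell(v)/u$. By scale invariance, a soft threshold on these bits accepts $v$ with probability proportional to $\ell(v)$.

The saving comes from evolving all probes with one shared data register. Their joint Hamiltonian is $\mathbb E_xY(x)$, where $Y(x)$ is a sum over probes. We keep every probe state real, which makes the terms of this sum behave as independent variables with symmetric signs. The sum therefore has square-root size. Fast-forwarding converts this cancellation into a square-root query count. It also introduces a small damping, which we remove by extrapolation.

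### 3.2 Query and runtime analysis

All bounds below hold in the worst case, with no assumption on sparsity or rank. The algorithms do not need to know $d$.

**Theorem 1 (One feature).** A quantum algorithm samples from a distribution within $\Delta$ of $p^*$ using
$$O\big(\epsilon^{-1/2}\log(1/\Delta)\big)$$
queries and time $\widetilde O((T_\rho+T_f)/\sqrt\epsilon)$.

Under the assumptions of Ref. [3], this time is at most $\widetilde O((D+T_\rho+T_\tau)\sqrt{Q_{\max}/\epsilon})$. For the Gaussian and Laplacian kernels it is $\widetilde O((D+T_\rho)/\sqrt\epsilon)$.

**Theorem 2 (Many features).** For every $M\ge1$, a quantum algorithm outputs $(v_1,\dots,v_M)$ with joint distribution within $\Delta$ of $(p^*)^{\otimes M}$ using
$$\sqrt{M/\epsilon}\;\operatorname{polylog}\big(M/(\epsilon\Delta)\big)$$
queries and $\widetilde O((M/\epsilon)^{3/2}T_f)$ other gates.

Theorem 2 saves queries at the price of more gates than $M$ runs of Theorem 1. In the learning application, however, $M=\widetilde O(d)$ and $d\le1/\epsilon$. When $T_f=\widetilde O(D)$, the gate count is then $\widetilde O(MD/\epsilon^2)$, the same order as the regression term already present in Theorem 2 of Ref. [3].

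**Theorem 3 (Optimality).** There is an absolute constant $\Delta_0>0$ with the following property. Let $k$ be any nonnegative kernel of the above form that takes a value in $[1/4,1/2]$. Let $\epsilon\le1/11$ and $\Delta\le\Delta_0$. An algorithm that samples $(p^*)^{\otimes M}$ within $\Delta$ for every $\rho$ needs
$$\Omega\Big(\frac{\sqrt M+\log(1/\Delta)}{\sqrt\epsilon}\Big)$$
queries. If it accesses the data only through independent examples from $\rho$, or copies of $|\rho\rangle$, it needs $\Omega(M/\epsilon)$ of them.

The hypothesis covers Gaussian and Laplacian kernels whose width is large compared with the grid spacing and small compared with $G$. The last assertion does not cover algorithms that can also look up $\rho(x)$, as in Ref. [4].

## 4 Conclusion

For inverse-polynomial sampling error, the worst-case quantum query complexity of sampling $M$ optimized random features is $\widetilde\Theta(\sqrt{M/\epsilon})$. For one feature it is $\Theta(\epsilon^{-1/2}\log(1/\Delta))$. Coherent access to the data therefore gives at least a quadratic saving over drawing examples, up to logarithms, in both $M$ and $1/\epsilon$.

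Two questions remain. One is whether the query count of Theorem 2 can be combined with the gate count of repeating Theorem 1. The other is the complexity under a promise that $d$ is large, since our hard instances have $d\le2$.

## Broader Impact

This work is theoretical and assumes a fault-tolerant quantum computer. It reduces the amount of coherent data access, which is often the most expensive resource in quantum machine learning. The advantage over classical sampling proved here is polynomial, and we make no claim of an exponential one.

# Supplementary Material

Section A states the known results we use, and Section B proves Theorem 1. Section C develops the shared evolution of many registers, and Section D applies it to leverage scores. Sections E and F prove Theorems 2 and 3. For an operator-valued function of $x$, a bar denotes its average over $\rho$, as in $\bar Y=\sum_x\rho(x)Y(x)$.

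## A Quantum subroutines and a tail bound

Suppose that a contraction $X$ is block-encoded, and let $\kappa\ge2$.

- **(F1) Arithmetic and singular value transformation [12].** Products of block-encoded matrices can be block-encoded. So can linear combinations, after division by the $\ell_1$ norm of the coefficients. If $y\,p(y^2)$ is a real polynomial of degree $q$ bounded by $1$ on $[-1,1]$, then $Xp(X^\dagger X)$ can be block-encoded with $O(q)$ uses of $X$.
- **(F2) Inversion [12].** If $X$ is square with singular values in $[1/\kappa,1]$, then $X^{-1}/(2\kappa)$ can be block-encoded to error $\delta$ with $O(\kappa\log(\kappa/\delta))$ uses.
- **(F3) Linear systems [10, 11].** Under the same hypothesis, $O(\kappa)$ uses of $X$ and of a circuit preparing $|b\rangle$ give a state with squared overlap at least $1/2$ with the normalization of $X^{-1}|b\rangle$. The expected-cost bound becomes a worst-case bound by Markov's inequality.
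- **(F4) Filtering [18, 11].** Suppose the nonzero singular values of $X$ are at least $1/\kappa$. Then $O(\kappa)$ uses block-encode a Hermitian operator that is the identity on $\ker X$ and has norm at most $1/2$ on its orthogonal complement.

In each case, the additional gates per use are nearly linear in the number of qubits.

If independent variables $\xi_j\in[0,a]$ have means summing to at most $\mu$, then
$$\Pr\Big[\sum_j\xi_j>2\mu+aL\Big]\le e^{-L}.\tag{3}$$
This follows from $\mathbb Ee^{\xi_j/a}\le1+(e-1)\mathbb E\xi_j/a$. The same proof works for a product of measures that each have mass at most $1$.

## B Quantum algorithm for sampling one feature

Pad the data and frequency registers to equal size, and define
$$X=\frac12\left[\begin{pmatrix}0&A\\A^\dagger&0\end{pmatrix}+i\sqrt\epsilon\right]\otimes\mathbb 1,\qquad |b\rangle=|0\rangle\otimes\Phi|\rho\rangle|\tau\rangle=\sum_v\sqrt{\tau(v)}\,|0\rangle|a_v\rangle|v\rangle .$$

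**Proposition 1 (Linear system for an optimized feature).** The matrix $X$ can be block-encoded, and $|b\rangle$ prepared, with $O(1)$ queries and $\widetilde O(T_f)$ gates. The singular values of $X$ lie in $[\sqrt\epsilon/2,1]$. Measuring the last register of the unit vector $|\Psi\rangle\propto X^{-1}|b\rangle$ gives a sample from $p^*$.

*Proof.* We have $A=(\mathbb 1\otimes\langle\tau|)\,\Phi\,(|\rho\rangle\otimes\mathbb 1)$, which is a block encoding after a swap of registers. The first claim follows from (F1). Next,
$$4XX^\dagger=\operatorname{diag}(AA^\dagger+\epsilon,\;A^\dagger A+\epsilon)\otimes\mathbb 1 .$$
This gives the singular value bounds. It also shows that the component of $X^{-1}|b\rangle$ with last register $|v\rangle$ has squared norm $4\tau(v)\ell(v)$. ∎

The matrix $(1-|b\rangle\langle b|)X$ has kernel spanned by $|\Psi\rangle$, and its nonzero singular values are at least $\sqrt\epsilon/2$. Let $F$ be its filter from (F4).

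> **Algorithm 1 (One feature).**
> 1. Prepare a state by (F3).
> 2. Apply the block encoding of $F$ and measure its ancillas, $m=\lceil\log_2(2/\Delta)\rceil$ times in succession. At the first nonzero outcome, return to Step 1.
> 3. Measure the last register.

*Proof of Theorem 1.* An attempt passes its first $i$ filters with probability $w+e_i$, where $w\ge1/2$ is the initial squared overlap with $|\Psi\rangle$ and $0\le e_i\le4^{-i}/2$. A successful attempt therefore has infidelity at most $4^{-m}$, and trace distance at most $\Delta/2$ from $|\Psi\rangle$.

An attempt fails at filter $i$ with probability $f_i\le e_{i-1}$. Hence $\sum_if_i(5/4)^i\le10/11$. If $n$ is the total number of filters in failed attempts, then
$$\mathbb E(5/4)^n\le\sum_{j\ge0}(10/11)^j=11.$$
Stopping after $O(\log(1/\Delta))$ filters thus adds error at most $\Delta/2$. Each attempt uses at least one filter. Each filter, and each call to (F3), costs $O(\epsilon^{-1/2})$ queries and $\widetilde O(T_f/\sqrt\epsilon)$ gates. ∎

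## C Shared evolution of many registers

We first fast-forward a data average. The padded clock in the proof is a standard device from quantum algorithms for differential equations [19].

**Lemma 1 (Fast-forwarding an average).** Let $z(x)$ be contractions on a common space. Let $\nu,L\ge1$ and $n=\lceil2\nu+L\rceil$. Suppose that
$$\sum_x\sum_{e=0}^n|x,e\rangle\langle x,e|\otimes z(x)^e\tag{4}$$
is block-encoded. Then, for a known $\alpha\in[1,384]$ depending only on $n$, the operator $e^{-\nu(1-\bar z)}/\alpha$ can be block-encoded to error $2e^{-L}$. This takes $O(\sqrt n\,(L+\log n))$ queries and uses of (4).

*Proof.* We first encode $\bar z^{\,j}$ for $0\le j\le n$.

*The clock.* Define the contraction
$$Z(x)=\sum_{c=0}^{3n-2}|c+1\rangle\langle c|\otimes z_c(x),$$
where $z_c(x)=z(x)$ for $n\le c<n+j$, and $z_c(x)=1$ otherwise. Put $r=1-1/n$ and $W(x)=1-rZ(x)$. Let $|\mathrm{in}\rangle$ and $|\mathrm{out}\rangle$ be the uniform superpositions of the first $n$ and the last $n$ clock values. The geometric series gives
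$$\langle\mathrm{out}|\bar W^{-1}|\mathrm{in}\rangle=\beta n\,\bar z^{\,j},\qquad \beta=n^{-2}\sum_{c=0}^{n-1}\sum_{c'=2n}^{3n-1}r^{c'-c}\in[1/64,1].\tag{5}$$

*A well-conditioned matrix.* Let $Z=\sum_x|x\rangle\langle x|\otimes Z(x)$ and $W=1-rZ$. Put $P=|\rho\rangle\langle\rho|\otimes\mathbb 1$, $P^\perp=1-P$ and $s=n^{-1/2}$. Define
$$\mathcal M=(sP^\perp+PW)(s+W)^{-1}.$$
We claim that $\|\mathcal M^{-1}\|\le3\sqrt n$.

Write an arbitrary vector as $\xi=(s+W)a$, and set $\lambda^2=s^2\|a\|^2+\|Wa\|^2$. Since $\|1-W\|\le r$ and $1-r^2\ge s^2$,
$$\lambda^2\le\|a\|^2+\|Wa\|^2-\|(1-W)a\|^2=2\operatorname{Re}\langle a,Wa\rangle .$$
On the other hand, $\|\mathcal M\xi\|^2=s^2\|P^\perp a\|^2+\|PWa\|^2$. The Cauchy–Schwarz inequality therefore gives
$$|\langle a,Wa\rangle|\le\|a\|\|PWa\|+\|P^\perp a\|\|Wa\|\le s^{-1}\lambda\|\mathcal M\xi\| .$$
Thus $\|\xi\|\le\sqrt2\lambda\le3s^{-1}\|\mathcal M\xi\|$, as claimed.

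*Its block encoding.* We have
$$\mathcal M=P+(1-2P)\,s(s+W)^{-1},\qquad s(s+W)^{-1}=\frac s{1+s}\sum_{i<3n}\Big(\frac r{1+s}\Big)^iZ^i .$$
The coefficients of this series sum to at most $1$. The operator $Z^i$ shifts the clock and applies a power of $z(x)$ whose exponent is computed from the clock value, $i$ and $j$. Hence $\mathcal M/2$ can be block-encoded with $O(1)$ queries and one use of (4). Preparing the coefficients takes $\widetilde O(n)$ gates.

*Its inverse.* Suppose $\mathcal M\xi=|\rho\rangle\otimes b$. Then $P^\perp a=0$ and $PWa=|\rho\rangle\otimes b$, so $a=|\rho\rangle\otimes\bar W^{-1}b$. Consequently
$$\langle\rho|\mathcal M^{-1}|\rho\rangle=1+s\bar W^{-1}.$$
By (F2) we can block-encode $\mathcal M^{-1}/(6\sqrt n)$ to error $e^{-L}$ at the stated cost. By (5), its block between $|\rho,\mathrm{in}\rangle$ and $|\rho,\mathrm{out}\rangle$ is $\bar z^{\,j}/\alpha$, with $\alpha=6/\beta$.

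*The exponential.* The construction is uniform in $j$, so $j$ may be held in a control register. The same applies to any further parameter of $z$. Finally,
$$e^{-\nu(1-\bar z)}=\sum_je^{-\nu}\frac{\nu^j}{j!}\,\bar z^{\,j}$$
is a convex combination. The terms with $j>n$ have total weight at most $e^{(e-1)\nu-n}\le e^{-L}$. Apply (F1). ∎

Now consider $K$ registers. Register $j$ contains a *coin* qubit, whose Pauli matrix $\sigma_y$ we denote by $\sigma_j$. On the rest of register $j$ acts a known real symmetric operator $g_j(x)$, with $0\le g_j(x)\le3$. Put
$$Y(x)=\sum_j\sigma_jg_j(x),\qquad N(x)=\sum_jg_j(x).$$
Then $Y(x)$ commutes with $N(x)$, and $\bar Y$ commutes with $\bar N$.

Fix $t\ge1/2$, $B\ge1$ and an integer $L\ge2$. Call a tensor product $\psi$ of real unit vectors *admissible* if the following hold.

- **(a)** Its weight on $t\bar N>B$ is at most $2e^{-L}$.
- **(b)** For all $x$ and all $s,s'\in[0,t]$, the vector $\chi=e^{-is\bar Y-s'\bar N}\psi$ has weight at most $2e^{-L}$ on $N(x)>B$.

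**Lemma 2 (Shared evolution).** There is a circuit with $\sqrt{Bt}\operatorname{poly}(L,\log(2Bt))$ queries that maps $\psi\otimes|0\rangle$ to within $\operatorname{poly}(K,t,L)\,e^{-L/4}$ of $e^{-it\bar Y}\psi\otimes|0\rangle$, for every admissible $\psi$.

*Proof.* Write $\psi'=e^{-it\bar Y}\psi$.

*Step 1: cancellation.* Each $\chi$ in (b) is a product of real vectors $\chi_j$ of norm at most $1$, because $-i\sigma_j$ and $\bar g_j$ are real. Fix $x$, and let $\Pi$ be a spectral projector of $g_j(x)$. The matrix $\sigma_j\Pi$ is Hermitian and purely imaginary, so $\langle\chi_j,\sigma_j\Pi\chi_j\rangle=0$.

Consider the joint spectral measure of the commuting operators $\sigma_j$ and $g_j(x)$ in $\chi$. Given the values of all the $g_j(x)$, the signs $\sigma_j$ are independent and uniform. Since $\sum_jg_j^2\le3N$, Hoeffding's inequality bounds the weight on $Y(x)^2>6LN(x)$ by $2e^{-L}$. With (b), it follows that $\chi$ has weight at most $4e^{-L}$ outside the spectral region
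$$N(x)\le B,\qquad Y(x)^2\le6LN(x).\tag{6}$$

*Step 2: damped evolution.* For $l=1,\dots,L$, set
$$\gamma_l=\frac{l^2}{3L^2B},\qquad\eta=\frac{\gamma_1}{6L},\qquad w_l(x)=iY(x)+\gamma_lN(x).$$
Using the functional calculus of the normal operator $w_l(x)$, define
$$z_l(x)=\frac{1-\eta w_l(x)}{\max\{1,|1-\eta w_l(x)|\}},\qquad w'_l(x)=\frac{1-z_l(x)}\eta .\tag{7}$$
Each $z_l(x)$ is a contraction. In the region (6) we have $\eta\gamma_lN\le1$, and so
$$|1-\eta w_l|^2\le1-\eta\gamma_lN+6L\eta^2N\le1 .$$
Thus $w'_l=w_l$ there. Everywhere, $|w'_l-w_l|\le|w_l|\le6K$. By Step 1, both $w'_l(x)-w_l(x)$ and its adjoint map $\chi$ to a vector of norm at most $12Ke^{-L/2}$. The same bound holds after averaging over $x$.

Let $E_l=e^{-t\bar w'_l}$. The semigroup generated by $-\bar w'_l$ is contractive, since $\bar z_l$ is a contraction. For $0\le s\le t$, both $e^{-s\bar w_l}\psi$ and $e^{-s\bar w_l^\dagger}\psi'$ have the form in (b). Duhamel's formula gives
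$$\|E_l\psi-e^{-t\gamma_l\bar N}\psi'\|\le12Kte^{-L/2},\qquad\|E_l^\dagger\psi'-e^{-t\gamma_l\bar N}\psi\|\le12Kte^{-L/2}.\tag{8}$$
Lemma 1 block-encodes $E_l/\alpha$, with $\nu=t/\eta=18L^3Bt$.

*Step 3: removing the damping.* We use Richardson extrapolation with bounded coefficients, as in multiproduct formulas [20]. Let
$$c_l=2(-1)^{l+1}\binom{2L}{L+l}\Big/\binom{2L}L,\qquad\text{so that}\quad\sum_l|c_l|\le2L .$$
If $\theta$ is a centered Gaussian of variance $2y$, then
$$0\le1-\sum_{l=1}^Lc_le^{-l^2y}=\frac{\mathbb E(2-2\cos\theta)^L}{\binom{2L}L}\le\frac{\mathbb E\theta^{2L}}{\binom{2L}L}=L!\,y^L .$$
Take $y=\gamma_1t\bar N$. The right side is at most $3^{-L}$ on $t\bar N\le B$. On the complement, use (a) and the trivial bound $1+2L$. Together with (8), this shows that $X_0=\sum_lc_lE_l$ satisfies
$$\|X_0\psi-\psi'\|\le\delta,\qquad\|X_0^\dagger\psi'-\psi\|\le\delta,\qquad\delta=O(KLte^{-L/2}).$$

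*Step 4: oblivious amplitude amplification.* Choose an odd $q=O(L)$ with $a:=\sin(\pi/2q)\le1/(768L)$. By (F1) we can block-encode a contraction $X$ with $\|X-aX_0\|=O(e^{-L})$. Then $\|(X^\dagger X-a^2)\psi\|=O(\delta)$.

Write the polynomial $\sin(q\arcsin y)$ as $y\,p(y^2)$. On $[0,1]$ we have $|p|\le q$, so Markov's polynomial inequality gives $|p'|\le q^3$. Since $a\,p(a^2)=1$, the spectral theorem yields
$$\|Xp(X^\dagger X)\psi-\psi'\|=O(q^3\delta).$$
By (F1), $Xp(X^\dagger X)$ is a block of a unitary circuit that uses $X$ only $O(q)$ times. The output of this circuit has norm $1$, so it lies within $O(\sqrt{q^3\delta})$ of $\psi'\otimes|0\rangle$. The query count follows from Lemma 1. ∎

## D Quantum probes for leverage scores

Fix $v\in\mathcal V$ and $u\ge1/2$, and write
$$\omega=\frac{\ell(v)}{\ell(v)+u}.$$
Adjoin a basis vector $|*\rangle$ to $\mathbb C^{\mathcal V}$, and define
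$$|\xi_x\rangle=\sum_{v'}\sqrt{\tau(v')}\,\overline{\varphi(v',x)}\,|v'\rangle+u^{-1/2}\,\overline{\varphi(v,x)}\,|*\rangle,\qquad h(x)=|\xi_x\rangle\langle\xi_x|,\qquad H=\bar h .$$

**Lemma 3 (Hamiltonian of a probe).** We have $0\le h(x)\le3$, $\ \langle*|h(x)|*\rangle\le4\omega$, and $\langle*|H(H+\epsilon)^{-1}|*\rangle=\omega$.

*Proof.* First, $\|\xi_x\|^2=1+1/u\le3$. Second, $\langle*|h(x)|*\rangle=1/u$, while $\omega\ge1/(4u)$ by (2).

Third, $H=C^\dagger C$ for $C=A+u^{-1/2}|a_v\rangle\langle*|$. By the Sherman–Morrison formula,
$$\langle*|C^\dagger(CC^\dagger+\epsilon)^{-1}C|*\rangle=\frac1u\langle a_v|\Big(AA^\dagger+\epsilon+\frac{|a_v\rangle\langle a_v|}u\Big)^{-1}|a_v\rangle=\omega .\qquad∎$$

To obtain real matrices, add one qubit. Replace $h$ by $\left(\begin{smallmatrix}\operatorname{Re}h&-\operatorname{Im}h\\\operatorname{Im}h&\operatorname{Re}h\end{smallmatrix}\right)$ and $|*\rangle$ by $|0\rangle|*\rangle$. This map preserves sums, products and adjoints, so Lemma 3 still holds. We use this real form from now on.

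Next we describe how a probe acts on an eigenvector of $H$ with eigenvalue $E\in[0,3]$. Let $R=\lceil\log_2(1/\epsilon)\rceil$. For $0\le r\le R$, put
$$t_r=2^{r-1},\qquad y_r=2^r(E+\epsilon).$$
Prepare a coin qubit in $\cos\phi\,|0\rangle+\sin\phi\,|1\rangle$, apply $e^{-it_r\sigma_y\otimes H}$, and measure it. The resulting $\pm1$ variable has mean $\cos(2\phi+2^rE)$. Hence we can draw coins of mean $\cos(y_r+\theta)$ for any chosen $\theta$, without knowing $E$.

Define coefficients $b_i$ by
$$\frac1{5/2-\arcsin\mu}=\sum_{i\ge0}b_i\mu^i .$$
They are nonnegative because the Taylor coefficients of $\arcsin$ are. Their sum is $1/(5/2-\pi/2)<3/2$.

The following procedure combines gapped phase estimation [21] with a power series estimator of the kind used in Bernoulli factories [22].

> **Algorithm 2 (One probe, with parameter $m$).** For $r=0,\dots,R$:
> 1. Draw $m$ coins of mean $\cos y_r$. If $r<R$ and their sum is positive, go to level $r+1$.
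> 2. Otherwise draw coins $s_1,\dots,s_m$ of mean $\sin(5/2-y_r)$. Set $\zeta=2^r\epsilon\sum_{i=0}^mb_i\,s_1\cdots s_i$. Output a bit equal to $1$ with probability $1/2+\zeta/6$, and stop.

Step 2 is well defined because $2^r\epsilon<2$, so $|\zeta|\le3$.

**Lemma 4 (Output of a probe).** For an absolute constant $c>0$ and every $E\in[0,3]$, the following hold.

1. If $t_rE>2$, level $r$ is reached with probability at most $e^{-cm}$.
2. The output has mean $\frac12+\frac16\cdot\frac\epsilon{E+\epsilon}+O((R+1)e^{-cm})$.

*Proof.* We have $\cos y>0.4$ on $[0,1]$ and $\cos y<-0.4$ on $[2,4]$. By Hoeffding's inequality, a level $r<R$ stops with probability at most $e^{-cm}$ if $y_r\le1$. It continues with probability at most $e^{-cm}$ if $y_r\in[2,4]$.

If $y_r>4$, then some earlier level has $y\in(2,4]$, because $y_0\le4$. So level $r$ is reached with probability at most $e^{-cm}$. This proves the first claim, since $t_rE>2$ implies $y_r>4$.

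Also $y_R\ge1$. Hence the probe stops at a level with $y_r\in[1,4]$, except with probability $O((R+1)e^{-cm})$. At such a level, $\mu=\sin(5/2-y_r)$ satisfies $|\mu|\le\sin(3/2)<1$ and $\arcsin\mu=5/2-y_r$. The conditional mean of $\zeta$ is therefore
$$2^r\epsilon\sum_{i\le m}b_i\mu^i=\frac{2^r\epsilon}{y_r}+O(e^{-cm})=\frac{\epsilon}{E+\epsilon}+O(e^{-cm}).\qquad∎$$

**Proposition 2 (Many probes with few queries).** Suppose we are given $K$ pairs $(v_j,u_j)$ with $u_j\ge1/2$, and a bound $\Gamma\ge\max\{1,\sum_j\omega_j\}$. Let $0<\delta\le1/2$. We can output $K$ bits whose joint law is within $\delta$ of that of independent bits with means
$$\frac12+\frac16\cdot\frac1{1+\ell(v_j)/u_j}.\tag{9}$$
This takes $\sqrt{\Gamma/\epsilon}$ queries and $KT_f+\Gamma/\epsilon$ gates per query, both up to factors polylogarithmic in $K\Gamma/(\epsilon\delta)$.

*Proof.* Take $L=\lceil C\log(K\Gamma/(\epsilon\delta))\rceil$ and $m=C'L$, for sufficiently large integer constants $C,C'$. Put $B=400m\Gamma+3L$.

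*The ideal circuit.* Start every probe in $|*\rangle$ and run Algorithm 2 with measurements deferred. Give all probes the same schedule, with $2m$ rounds of duration $t_r$ at level $r$. The total duration is less than $4m/\epsilon$.

In each round, a flag computed reversibly from earlier coins says whether probe $j$ takes part. Let $F_j$ be the projector onto this event. The round applies $e^{-it_r\bar Y}$ with $g_j(x)=F_j\otimes h_j(x)$. All other gates are real and act within single probes.

The probes are independent. The output of probe $j$ is a mixture over the spectral measure of $H_j$ in $|*\rangle$. By Lemmas 3 and 4, its mean is (9) up to $O((R+1)e^{-cm})$.

Consider a round of duration $t=t_r\le1/\epsilon$. Just before it, probe $j$ is in the real state
$$\psi_j=\sum_Ef(E)\otimes\Pi_{j,E}|*\rangle .$$
Here $\Pi_{j,E}$ are the spectral projectors of $H_j$, and $f(E)$ is a unit vector of the coins and workspace. We check that $\bigotimes_j\psi_j$ is admissible.

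*Condition (a).* Measure the commuting operators $F_j$ and $H_j$, obtaining eigenvalues $E_j$. By Lemma 4, except with probability $Ke^{-cm}\le e^{-L}$, every participating probe has $tE_j\le2$. In that event, $t\bar N\le\sum_j\min\{2,tE_j\}$.

Since $\min\{2,tE\}\le4E/(E+\epsilon)$, Lemma 3 bounds the mean of this sum by $4\Gamma$. By (3), the sum exceeds $8\Gamma+2L\le B$ with probability at most $e^{-L}$.

*Condition (b).* The $j$th factor of $\chi$ has the form $\chi_j=\sum_E\tilde f(E)\otimes\Pi_{j,E}|*\rangle$, with $\|\tilde f(E)\|\le1$. A round of duration $t'$ differs from its value at $E=0$ by at most $t'E$ in norm. The additional evolution in (b) differs from the identity by at most $2tE$. Therefore
$$\|\tilde f(E)-\tilde f(0)\|^2\le\min\{2,\,8mE/\epsilon\}^2\le32m\frac E{E+\epsilon}.$$
By Lemma 3, $\|\chi_j-\tilde f(0)\otimes|*\rangle\|^2\le32m\omega_j$. For every $x$ it follows that
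$$\langle\chi_j,g_j(x)\chi_j\rangle\le2\cdot4\omega_j+2\cdot3\cdot32m\omega_j\le200m\omega_j .$$
Now (3) bounds the weight on $N(x)>B$ by $e^{-L}$.

*Queries.* Replace each round by the circuit of Lemma 2. The circuits are unitary, so their errors on the ideal states add. There are $2m(R+1)$ rounds, and the total error is at most $\delta$ for large $C,C'$. The number of queries is
$$\sum_{r=0}^R2m\sqrt{Bt_r}\operatorname{poly}(L)=\sqrt{\Gamma/\epsilon}\operatorname{poly}(L).$$

*Gates.* It remains to implement (4) for the contractions (7). Each $h_j(x)$ is $1+1/u_j$ times a projector. After a basis change on the added qubit, this projects onto the span of $\xi_x$ or of its complex conjugate, according to the value of that qubit. Controlled on $x$, either normalized vector can be prepared with $O(1)$ uses of $U_\tau$ and $\Phi^{\pm1}$.

We can therefore compute the eigenvalues of all $g_j(x)$ and $\sigma_j$ coherently with $\widetilde O(KT_f)$ gates. We then compute the scalar $z_l(x)^e$, encode it in the amplitude of an ancilla, and uncompute. The coefficient states in Lemma 1 cost a further $\widetilde O(\Gamma/\epsilon)$ gates per query. ∎

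## E Quantum algorithm for sampling many features

We now turn the bits into samples. Selecting features from a data-independent pool is a familiar classical strategy [23]. The random thresholds make the selection probability proportional to the score without estimating the score accurately.

For sufficiently large integer constants $C,C'$, let
$$\Lambda=\lceil C\log(M/(\epsilon\Delta))\rceil,\qquad M'=M+\Lambda,\qquad m_0=C'\Lambda,$$
$$U=2/\epsilon,\qquad \Gamma=33m_0M'\ln(1+2U),\qquad I=\lceil\log_2(16M'U)\rceil .$$

> **Algorithm 3 ($M$ features).** For $i=0,\dots,I$:
> 1. Draw a fresh pool of $2^i$ independent candidates $(v,u)$, with $v\sim\tau$ and $u$ uniform on $(0,U]$.
> 2. Accept every candidate with $u<1/2$. Give each other candidate $m_0$ probes.
> 3. Run Proposition 2 on all these probes, with bound $\Gamma$ and error $e^{-\Lambda}$.
> 4. Accept a probed candidate if the fraction of its bits equal to $1$ is less than $43/72$.
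> 5. If at least $M$ candidates in this pool are accepted, return the frequencies of the first $M$.
>
> If no pool succeeds, return arbitrary frequencies.

*Proof of Theorem 2.* Suppose first that the bits are independent with means exactly (9). The acceptance probability in Step 4 is then a function $S(y)$ of $y=\ell(v)/u$ alone.

The mean (9) is at most $42/72$ for $y\ge1$, and at least $44/72$ for $y\le1/2$. Define $S_0(y)$ to be $1$ for $y\ge1$, to be $0$ for $y\le1/2$, and to be $S(y)$ in between. By Hoeffding's inequality, $|S-S_0|\le e^{-\Lambda}$.

Consider the ideal process that accepts candidates independently with probabilities $S_0(\ell(v)/u)$. It agrees with Step 2, because $\ell(v)\ge1/2$. Since $2\ell(v)\le U$,
$$\Pr[v\text{ is drawn and accepted}]=\frac{\tau(v)}U\int_0^US_0\Big(\frac{\ell(v)}u\Big)du=\frac{c_0}U\,\tau(v)\ell(v),$$
where $c_0=\int_0^2S_0(1/s)\,ds\in[1,2]$ does not depend on $v$. Conditioned on all acceptance decisions, the accepted frequencies are therefore independent with law exactly $p^*$.

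A candidate is accepted with probability $p=c_0d/U\ge1/(2U)$. Let $i_*$ be the least $i$ with $2^ip\ge8M'$. Then $i_*\le I$. By the Chernoff bound, pool $i_*$ has fewer than $M$ acceptances with probability at most $e^{-M'}$.

Next we verify the promise of Proposition 2 for $i\le i_*$. For these pools, $2^id/U\le2^ip\le16M'$. By (2), a single candidate has
$$\mathbb E\,\omega=\frac1U\sum_v\tau(v)\ell(v)\ln\Big(1+\frac U{\ell(v)}\Big)\le\frac dU\ln(1+2U).$$
By (3), the sum of $\omega$ over the pool is at most $32M'\ln(1+2U)+\Lambda\le\Gamma/m_0$, except with probability $e^{-\Lambda}$.

Couple the algorithm to the ideal process through pool $i_*$. The total variation error is at most
$$e^{-M'}+(I+1)(2+2^I)e^{-\Lambda}\le\Delta$$
for large $C$.

The algorithm makes at most $I+1$ calls to Proposition 2. Each has $\Gamma=\widetilde O(M)$ and $K=\widetilde O(M/\epsilon)$, and its cost is the same whether or not the promise holds. This gives the stated query and gate counts. ∎

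## F Lower bounds

We apply the hybrid argument [24] and the polynomial method [25] to data supported on two points.

*Proof of Theorem 3.* Choose $x_0,x_1$ with $\kappa=k(x_0,x_1)\in[1/4,1/2]$, and let $c(v)=\cos(2\pi v\cdot(x_1-x_0))$. Then $\mathbb E_\tau c=\kappa$. The double-angle formula and $k\ge0$ give $\mathbb E_\tau c^2\ge1/2$. Hence $V=\operatorname{Var}_\tau c\ge1/4$.

Consider $|\rho_\theta\rangle=\cos\theta\,|x_0\rangle+\sin\theta\,|x_1\rangle$. Let its oracle be a fixed preparation of $|x_0\rangle$, followed by the rotation through $\theta$ in this plane. Empirical distributions are dense in the family, so by continuity the algorithm is correct for all $\theta\in[0,\pi/2]$.

For $0<\theta<\pi/2$, the score $\ell(v)$ is the quadratic form of the $2\times2$ matrix $(k+\epsilon\rho_\theta^{-1})^{-1}$ at $(\varphi(v,x_0),\varphi(v,x_1))$. As a function of $v$, it is proportional to
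$$2+4\epsilon/\sin^22\theta-2\kappa c(v).$$
Consequently
$$\mu(\theta):=\mathbb E_{p^*}c=\kappa-\beta\frac{\sin^22\theta}{\sin^22\theta+a^2},\qquad\beta=\frac{\kappa V}{1-\kappa^2},\qquad a^2=\frac{2\epsilon}{1-\kappa^2}.\tag{10}$$
Here $1/16\le\beta\le1$, $a\le1/2$ and $a=\Theta(\sqrt\epsilon)$.

*Dependence on $M$.* Choose $\theta,\theta'\in[0,\pi/4]$ with
$$\sin2\theta=a,\qquad\sin2\theta'=a\Big(1-\frac1{2\sqrt M}\Big).$$
Then $|\theta-\theta'|\le a/\sqrt M$. The derivative of $s^2/(1+s^2)$ is at least $1/2$ on $[1/2,1]$, so (10) gives $|\mu(\theta)-\mu(\theta')|\ge1/(64\sqrt M)$. The two optimized distributions are therefore at distance at least $1/(128\sqrt M)$.

The Bhattacharyya coefficient is multiplicative under products and lies between $1-\mathrm{TV}$ and $\sqrt{1-\mathrm{TV}^2}$. So the $M$-fold products are at distance at least
$$4\Delta_0:=1-\exp\big(-1/(2\cdot128^2)\big).$$
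The two output distributions of the algorithm are then at distance at least $2\Delta_0$.

The two oracles differ by at most $|\theta-\theta'|$ in norm. After $T$ queries, the outputs are thus at distance at most $T|\theta-\theta'|$. This gives $T=\Omega(\sqrt{M/\epsilon})$.

For $n$ copies of the two states, the trace distance is
$$\sqrt{1-\cos^{2n}(\theta-\theta')}\le\sqrt n\,|\theta-\theta'|.$$
This gives $n=\Omega(M/\epsilon)$. The bound covers classical examples, which can be obtained by measuring copies.

*Dependence on $\Delta$.* Let $P(\theta)$ be the expectation of $c$ on the first output of a $T$-query algorithm. It is a trigonometric polynomial of degree at most $2T$, bounded by $1$ on the real line. Hence $|P(\theta)|\le e^{2T|\operatorname{Im}\theta|}$ for complex $\theta$. On $[0,\pi/2]$ we have $|P-\mu|\le2\Delta$.

By (10), the function
$$J(\theta)=a^{-2}(\sin^22\theta+a^2)\big(P(\theta)-\mu(\theta)\big)$$
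extends to an entire function. It has three properties.

- On $[0,a]$, we have $|J|\le10\Delta$.
- On the upper half-disc of radius $a$, we have $|\sin2\theta|\le3a$, and so $|J|\le30e^{2Ta}$.
- At $\theta_0=\frac i2\operatorname{arsinh}a$, we have $J(\theta_0)=-\beta$.

Since $\theta_0/a\in i[0.4,0.5]$, the harmonic measure of $[0,a]$ in the half-disc, seen from $\theta_0$, is at least an absolute constant $c_1>0$. Subharmonicity of $\log|J|$ gives
$$1/16\le(10\Delta)^{c_1}\cdot30e^{2Ta}.$$
Thus $T=\Omega(\epsilon^{-1/2}\log(1/\Delta))$ once $\Delta$ is below an absolute constant. For the remaining $\Delta\le\Delta_0$, this follows from the bound in $M$. The maximum of the two lower bounds is at least half their sum, which completes the proof. ∎
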